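# An almost tight lower bound for conic feasibility in the arithmetic model with root extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the number of operations needed to decide a system of second-order cone or semidefinite constraints depends on the binary size $L$ of its rational data. The data are accessed only through comparisons and algebraic operations whose degree and coefficient size are polynomial in the dimension. This includes arithmetic, square roots and exact eigenvalues. It excludes unit-cost rounding and access to numerators and denominators. We prove, with no unproved hypothesis, that every such algorithm whose intermediate numbers have polynomial size (logarithmic height) performs $L/(\log L)^{O(1)}$ operations on some systems of dimension $(\log L)^{O(1)}$. In particular, no such algorithm is strongly polynomial. The bound holds already for the task of asserting either that there is a real solution or that there is no integer solution in a given cube. For this task we give a rescaling algorithm that matches the bound up to logarithmic factors.

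## 1 Introduction

In this paper we prove a lower bound for systems of the form

$$A(x)=A_0+x_1A_1+\dots+x_nA_n\succeq 0, \tag{1}$$

where the $A_i$ are rational symmetric $m\times m$ matrices. We call $N=n+m$ the dimension. If the matrices are block diagonal with blocks of size at most two, (1) is a system of second-order cone constraints.

Our starting point is the projection algorithm of Chubanov [6] for linear systems. Two of its running time bounds do not involve the size of the coefficients. A system with a positive solution of size $S$ in the unit cube is solved in $O(n^3S)$ operations, and $O(n^4)$ operations suffice to find a solution in the unit cube or to exclude 0-1 solutions (see also [5]). The question behind these results is whether sizes can be removed from the running time altogether while the intermediate numbers stay short. In other words, one asks for a strongly polynomial algorithm in the sense of Tardos [25]. For linear programming such an algorithm was given by OpenAI in 2026; see Li, Tang and Fang [17] for an account and a faster version. Projection and rescaling extend to second-order and semidefinite cones [18], [20], where the same question arises.

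Algorithms for these cones use square roots and eigenvalues. The standard source of difficult instances, the comparison of a sum of square roots with a number (see Elder [10]), becomes trivial once such operations are admitted. We therefore let an algorithm solve, at unit cost, an equation in one unknown whose degree and coefficient size are polynomial in $N$. The size of an algebraic number is its logarithmic height. As in [17], an input number is a single rational quantity, seen only through the operations and comparisons.

We consider the following analogue of Chubanov's task. Given (1) and a positive integer $\rho$, make a correct assertion of one of two kinds:

(i) the system has a real solution;

(ii) the system has no integer solution in $[0,\rho]^n$.

We call this the *weak task*, since every algorithm deciding feasibility performs it. Let $L$ be the binary size of the input. We show that any algorithm for the weak task that works in the above model, with numbers of size polynomial in $L$, needs $L/(\log L)^{O(1)}$ operations on some second-order cone systems with $N\le(\log_2L)^3$. The algorithm may be randomized and nonuniform. Conversely, $N^{O(1)}\log(2\rho)$ arithmetic operations and comparisons on numbers of polynomial size always suffice. Thus Chubanov's strongly polynomial result for 0-1 solutions extends to (1). The linear dependence on the size of the solution, which can be removed for linear systems, is essentially optimal for conic systems in this model.

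The earlier lower bounds that we know of are of other kinds. Hochbaum [14] excludes strongly polynomial algorithms for approximating solutions of nonlinear allocation problems. Bajaj [1] uses Galois theory to show that certain optima cannot be expressed by radicals. Both obstructions concern the output and occur in fixed dimension. In contrast, the feasibility of (1) in fixed dimension can be decided in a bounded number of operations (Porkolab and Khachiyan [21]). Tarasov and Vyalyi [24] reduce the comparison of numbers given by arithmetic circuits to (1), which gives no unconditional bound.

Our proof begins with a familiar observation: a correct algorithm must test a function that vanishes on the boundary of the set of feasible instances. Cucker, Shub and Smale [7] used it for machines that compute rational functions of small degree. With root extraction, counting degrees is not enough, because a few roots already generate a field of exponential degree. We show instead that exponentially many primes each contribute to the heights of the computed numbers.

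Section 2 gives the algorithm. Section 3 proves a lower bound for sums of radicals, and Section 4 applies it to (1). Section 5 discusses what the model leaves out.

## 2 Algorithm for conic systems having an integer solution

The tools in this section are known. The combination of the ellipsoid method with basis reduction is developed by Grötschel, Lovász and Schrijver [12]; see also Frank and Tardos [11] and Jiang [15]. We arrange these tools as a rescaling algorithm in the manner of [6]. This makes the total number of operations linear in $\log\rho$, with no rounding operation.

### 2.1 Basic procedure

Let $y\mapsto x(y)$ be a rational affine map from $\mathbb R^d$ to $\mathbb R^n$, where $1\le d\le n$, and let

$$C=\{y\in[0,1]^d \mid A(x(y))\succeq0\}.$$

The *basic procedure* finds either a point of $C$, or a nonzero vector $u\in\mathbb Z^d$ and an integer $\sigma$ such that

$$\frac\sigma4\le u^Ty\le\frac\sigma4+\frac12\qquad\text{for all }y\in C. \tag{2}$$

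We use two known results. The first is the central-cut ellipsoid method [12, Theorem 3.2.1], which can be replaced by bisection if $d=1$. Suppose an oracle, given rational $y$ and $\delta>0$, either accepts $y$ or returns $g$ with $\|g\|_\infty=1$ and $g^Ty'\le g^Ty+\delta$ for all $y'\in C$. In oracle-polynomial time in $d$ and the size of $\varepsilon$, the method either reaches an accepted point or finds rational $y^c$ and $G\succ0$ such that

$$\{y\mid (y-y^c)^TG^{-1}(y-y^c)\le1\}$$

contains $C$ and has volume at most $\varepsilon$.

The second result is basis reduction [16]. It finds, in polynomial time, a nonzero integer vector $u$ with

$$\sqrt{u^TGu}\le2^{(d-1)/4}(\det G)^{1/(2d)}.$$

**Lemma 2.1** *The basic procedure can be performed in $N^{O(1)}$ arithmetic operations and comparisons, on numbers whose size is polynomial in the sizes of $A(\cdot)$ and $x(\cdot)$. The sizes of $u$ and $\sigma$ are polynomial in $d$ alone.*

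**Proof.** We implement the oracle. If $y$ is outside the cube, we return the normal of a violated bound. Otherwise we apply symmetric Gaussian elimination to $A(x(y))$, which is a strongly polynomial computation [9]. It either shows that $y\in C$, in which case we stop, or gives $v$ with $v^TA(x(y))v<0$.

The affine function $y'\mapsto-v^TA(x(y'))v$ is positive at $y$ and nonpositive on $C$. If its gradient is zero, then $C$ is empty and any coordinate vector is a valid answer. Otherwise we scale the gradient to maximum norm one. By bisection we round its entries towards zero, to multiples of the largest power of two not exceeding $\min\{1,\delta/d\}$. The result is a valid answer whose size does not depend on the data. Hence the ellipsoid method itself handles only numbers of size polynomial in $d$ and the size of $\varepsilon$.

Take $\varepsilon=(8d\,2^d)^{-d}$. The unit ball has volume at least $d^{-d}$, so $(\det G)^{1/(2d)}\le 2^{-d}/8$. Basis reduction then gives $u$ with $|u^T(y-y^c)|\le1/8$ on $C$, and (2) holds with $\sigma=\lfloor4u^Ty^c-1/2\rfloor$. All work outside the oracle takes $d^{O(1)}$ bit operations. ∎

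### 2.2 Main algorithm

We may assume that $\rho$ is a power of two. The algorithm maintains a parallelepiped

$$\Pi=\{x\mid c\le Zx\le c+w\}$$

that contains all integer solutions of (1) in $[0,\rho]^n$. Here $Z$ is a nonsingular integer matrix with rows $Z_i$, the vector $c$ is integer, and each $w_i$ belongs to $\{0,1,2,4,\dots\}$. Every iteration replaces one pair of inequalities by a pair with at most half the width. We write $\mathbf e_i$ for the $i$th unit column vector.

**Algorithm 2.1** CONIC ALGORITHM

**Input:** A system (1) and a power of two $\rho$.
**Output:** A solution of (1), or assertion (ii).

1. Set $Z:=I$, $c:=\mathbf 0$ and $w:=\rho\mathbf 1$.
2. Let $J=\{i\mid w_i>0\}$. If $J$ is empty, return $Z^{-1}c$ if it solves (1), and return (ii) otherwise.
3. Call the basic procedure for $x(y)=Z^{-1}(c+\sum_{i\in J}w_iy_i\mathbf e_i)$. If it finds $y\in C$, return $x(y)$.
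4. Among the indices with $u_j\ne0$, choose $j$ with the largest $w_j$. Put $k_i=u_iw_j/w_i$ for $i\in J$.
5. Perform the following assignments simultaneously and go to step 2:
$$Z_j:=\sum_{i\in J}k_iZ_i,\qquad c_j:=\sum_{i\in J}k_ic_i+\lceil w_j\sigma/4\rceil,\qquad w_j:=\lfloor w_j/2\rfloor.$$

**Theorem 2.1** *The conic algorithm finds a solution of (1) or correctly asserts (ii) in $N^{O(1)}\log(2\rho)$ arithmetic operations and comparisons. All numbers have size polynomial in $L$.*

**Proof.** The $k_i$ are integers by the choice of $j$. Since $k_j\ne0$, the matrix $Z$ stays nonsingular. Let $x=x(y)$ be an integer solution in $\Pi$. Then

$$\sum_{i\in J}k_i(Z_ix-c_i)=w_ju^Ty$$

is an integer. By (2), it lies between $\lceil w_j\sigma/4\rceil$ and $\lceil w_j\sigma/4\rceil+\lfloor w_j/2\rfloor$. So $x$ belongs to the new parallelepiped, which proves correctness.

There are at most $n\log_2(2\rho)$ updates. The roundings in step 5 have no effect if $w_j\ge4$, and otherwise they concern numbers of size $n^{O(1)}$. An iteration therefore takes $N^{O(1)}$ operations. It increases the largest size of an entry of $Z$ or $c$ by at most $n^{O(1)}+\log_2\rho$, so all sizes remain polynomial. ∎

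For $\rho=1$ the algorithm is strongly polynomial. We also obtain an analogue of Corollary 3.1 in [6].

**Corollary 2.1** *If (1) has a rational solution of size $S$, then a solution can be found in $N^{O(1)}S$ operations on numbers of size polynomial in $L$ and $S$.*

**Proof.** The system $\xi A_0+\sum_i(x_i^+-x_i^-)A_i\succeq0$, $\xi\ge1$, has an integer solution in $[0,2^S]^{2n+1}$. Apply the algorithm with $\rho=2,4,16,\dots$, squaring $\rho$ after each failure, and return $(x^+-x^-)/\xi$. ∎

## 3 Lower bound for sums of radicals

### 3.1 Model of computation

An *algebraic operation of order at most $D$* is specified by an index $\nu$ and an integer polynomial $Q$ in the inputs, the earlier results and one new unknown $Y$. The total degree of $Q$ is at most $D$, and the sum of the absolute values of its coefficients is at most $2^D$. After the known values are substituted, the operation returns the $\nu$th smallest real root in $Y$. It may be applied only if the leading coefficient in $Y$ is nonzero, there are no multiple roots, and the requested root exists.

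The constants 0 and 1 and the four arithmetic operations have order at most two. Extracting a root of a monic squarefree polynomial of degree $d$ has order $d$. A determinant, or even a permanent, is a single operation of polynomial order. Multiple roots can be removed beforehand by means of subresultants. Thus the exact spectral decomposition of a symmetric matrix takes polynomially many operations of polynomial order.

For a fixed dimension, an algorithm unfolds into a tree. Each inner node either performs an algebraic operation or branches three ways on the sign of an input or an earlier result. Both kinds of nodes have unit cost. The computation at an input $z^0$ is *stable* if all real inputs in some neighborhood of $z^0$ follow the same path.

We recall the facts about heights that we need [4, Chapter 1]. Let $\mathbb K$ be a number field. For a place $v$ of $\mathbb K$, let $|\cdot|_v$ extend the usual or a $p$-adic absolute value of $\mathbb Q$, and put $m_v=[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. The weights $m_v$ of the places above any one place of $\mathbb Q$ add up to one. The *height* of $\alpha\in\mathbb K$ is

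$$h(\alpha)=\sum_vm_v\log\max\{1,|\alpha|_v\}.$$

It does not depend on $\mathbb K$. For $\alpha\ne0$ we have $h(1/\alpha)=h(\alpha)$ and the product formula

$$\sum_vm_v\log|\alpha|_v=0. \tag{3}$$

For a rational number, $1+h(\alpha)$ is within a constant factor of the binary size. For irrational numbers the height is a generous measure. A sum of square roots of short integers has small height, although its degree may be exponential. On the other hand, if $h(\alpha)$ is large, every nonzero integer polynomial with root $\alpha$ has large binary size.

Throughout this section $\ell\ge3$ is a prime. We fix a tree of depth at most $T$ whose operations have order less than $\ell$. Its input is $z=(a_1,\dots,a_r,b)$, and we study it at the points

$$\varphi(x)=(x_1^\ell,\dots,x_r^\ell,\;x_1+\dots+x_r),$$

where $x$ is a positive integer vector. A tree that compares $b$ with $\sum_i a_i^{1/\ell}$ must be unstable at all these points.

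An example shows the idea. For $\ell=3$ and $r=2$, the polynomial $(b^3-a_1-a_2)^3-27a_1a_2b^3$ vanishes at $\varphi(x)$. Its derivative in $b$ at that point is

$$81x_1^2x_2^2(x_1+x_2)^2(x_1^2+x_1x_2+x_2^2).$$

This is divisible by every nonempty subset sum of $x$. We will show that a form of this divisibility survives all operations of order less than $\ell$.

### 3.2 Unstable computations

Follow the computation at $z^0$. Let $Q_j(z,y_1,\dots,y_j)$ define its $j$th algebraic operation, and let $y_j^0$ be the result. The numbers

$$\delta_j=\frac{\partial Q_j}{\partial y_j}(z^0,y^0)$$

are nonzero. The Jacobian of the $Q_j$ with respect to $y$ is triangular, with diagonal entries $\delta_j$. So near $(z^0,y^0)$ the complex solutions of the equations $Q_j=0$ form the graph of holomorphic functions $y_j(z)$. We call these functions the *germs* of the computation. Representing operations by equations and applying Bézout's inequality, as we do next, follows the approach of Ben-Or [2].

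**Lemma 3.1** *There is a nonzero polynomial $\Psi$ in $r$ variables, of degree at most $\ell(3\ell)^T$, with the following property. If $x>\mathbf 0$, $\Psi(x)\ne0$, and the computation at $z^0=\varphi(x)$ is unstable, then one of its germs has the form*

$$y_s(a,b)=U(a,b)\Big(b-\sum_ia_i^{1/\ell}\Big)^e, \tag{4}$$

*where $e\ge1$ is an integer, $U$ is holomorphic and $U(z^0)\ne0$.*

**Proof.** For a node performing the $s$th algebraic operation on its path, consider the algebraic set

$$\{(z,y)\in\mathbb C^{r+1+s}\mid Q_1=\dots=Q_s=0,\ y_s=0\}.$$

By Bézout's inequality [13], the degrees of its irreducible components add up to at most $\ell^T$. The projection to $\mathbb C^{r+1}$ of a component of dimension at most $r$ lies in a hypersurface of no larger degree. There are fewer than $3^T$ inner nodes. Hence a single nonzero polynomial $\Phi(z)$ of degree at most $(3\ell)^T$ vanishes on all these projections.

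The map $\varphi$ is finite, so $H=\varphi(\mathbb C^r)$ is an irreducible hypersurface. Let $\Phi_1$ be the product of the irreducible factors of $\Phi$ that do not vanish identically on $H$. Every other factor has zero set $H$. We put $\Psi=\Phi_1\circ\varphi$.

Let $x$ satisfy the hypotheses. The conditions for applying an algebraic operation are open, and simple real roots keep their order under small real perturbations. If every germ were either identically zero or nonzero at $z^0$, the computation would therefore be stable. So some germ $y_s$ vanishes at $z^0$ without being identically zero.

Let $z$ be a complex zero of $y_s$ near $z^0$. An irreducible component of the above algebraic set through $(z,y(z))$ lies locally in the graph over the zero set of $y_s$. Its dimension is thus at most $r$, and so $\Phi(z)=0$. Since $\Phi_1(z^0)\ne0$, we get $z\in H$.

Points of $H$ satisfy $b=\sum_i\zeta_ia_i^{1/\ell}$ with $\zeta_i^\ell=1$, where we use the branches that are positive at $z^0$. If some $\zeta_i\ne1$, the real part of $\sum_i\zeta_ix_i$ is smaller than $\sum_ix_i$. Hence near $z^0$ the set $H$ is given by $g=0$, where $g=b-\sum_ia_i^{1/\ell}$.

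By the Nullstellensatz for holomorphic germs, $y_s$ divides a power of $g$. The ring of germs has unique factorization, and $g$ is prime because it is a local coordinate. This gives (4). ∎

### 3.3 Power series

In this and the next subsection we fix a positive integer vector $x$ for which (4) holds. We write $z^0=(a^0,b^0)$ and consider only the first $s$ algebraic operations. Let $\omega\ne1$ be an $\ell$th root of unity, and let $\mathbb K=\mathbb Q(\omega,y_1^0,\dots,y_s^0)$.

Let $\eta_j(t)$ be the Taylor series of $y_j(a^0,b^0+t)$. These series form the unique formal solution of the equations $Q_j=0$ with constant terms $y_j^0$. So their coefficients lie in $\mathbb K$. By (4),

$$\eta_s(t)=\gamma t^e+\text{higher terms},\qquad\gamma\ne0.$$

We will apply the product formula to $\gamma$. For each place $v$ of $\mathbb K$, put

$$R_v=\max_{i,j}\{1,\ |z_i^0|_v,\ |y_j^0|_v,\ |\delta_j|_v^{-1}\}.$$

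Let $B_v=R_v^\ell$ if $v$ is finite, and $B_v=(4R_v)^\ell$ if $v$ is infinite. The next lemma is a version of Eisenstein's theorem on algebraic power series (cf. [4]), adapted to a sequence of equations.

**Lemma 3.2** *For $k\ge1$, the coefficient of $t^k$ in $\eta_j$ has absolute value at most $B_v^{(s+1)k}$ at $v$. In particular,*

$$\log|\gamma|_v\le e(s+1)\log B_v. \tag{5}$$

**Proof.** Substitute $a=a^0$, $b=b^0+w_0$ and $y_i=y_i^0+w_i$ in $Q_j$, and divide by $\delta_j$. The equation becomes

$$w_j=G_j(w_0,\dots,w_j),$$

where the polynomial $G_j$ contains neither a constant term nor the monomial $w_j$. At a finite place, each coefficient of $G_j$ has absolute value at most $R_v^{\ell-1}R_v=B_v$. At an infinite place, the sum of the absolute values of the coefficients is at most $2^{\ell-1}(2R_v)^{\ell-1}R_v\le B_v$.

Put $\lambda_j=B_v^{j-s-1}$ for $0\le j\le s$. For a series $f=\sum f_kt^k$, define $\|f\|$ as $\sup_k|f_k|_v\lambda_0^k$ if $v$ is finite, and as $\sum_k|f_k|_v\lambda_0^k$ otherwise. Both norms are submultiplicative. We show by induction that $w_0=t$ and $w_j=\eta_j-y_j^0$ satisfy $\|w_j\|\le\lambda_j$. The case $j=0$ is clear.

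Let $f$ have no constant term and satisfy $\|f\|\le\lambda_j$. Each monomial of $G_j(w_0,\dots,w_{j-1},f)$ contains an earlier $w_i$ or the factor $f^2$. Its norm is therefore at most

$$\max\{\lambda_{j-1},\lambda_j^2\}\le\lambda_j/B_v.$$

So the map $f\mapsto G_j(w_0,\dots,w_{j-1},f)$ preserves the bound $\|f\|\le\lambda_j$. If we iterate this map from $f=0$, each step determines at least one more coefficient of $w_j$. The bound passes to the limit, and the lemma follows because $\lambda_j\le1$. ∎

A priori, $R_v$ could exceed one by a very small amount, since $\mathbb K$ may be highly ramified. Looking at the first operation that causes $R_v>1$ rules this out.

**Lemma 3.3** *If $v$ lies above a prime $p$ and $R_v>1$, then $B_v\ge p$.*

**Proof.** The inputs are integers. So there is a first index $j$ with $|y_j^0|_v>1$ or $|\delta_j|_v<1$. Let $E$ be the largest unramified extension of $\mathbb Q_p$ in $\mathbb K_v$. It has the same residue field as $\mathbb K_v$.

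For $i<j$, the number $y_i^0$ is integral and $\delta_i$ is a unit. By induction on $i$, existence and uniqueness in Hensel's lemma give $y_i^0\in E$. Hence $y_j^0$ and $\delta_j$ lie in an extension of $E$ of degree less than $\ell$. Its ramification index is less than $\ell$, so every absolute value greater than one in that field is at least $p^{1/\ell}$. ∎

### 3.4 Primes dividing a subset sum

Let $\mathcal P(x)$ be the set of primes that divide $\sum_{i\in I}x_i$ for some nonempty $I\subseteq\{1,\dots,r\}$.

Multiplying the components $x_i$, $i\in I$, by $\omega$ leaves $a$ unchanged. If $p$ divides their sum, it changes $b$ only by a $p$-adically small amount. We show that $\eta_s$ vanishes at the new point too. The difficulty is that the operations might pass to other branches there. This is where we use that $\ell$ is a prime larger than their degrees.

We need three standard facts about étale algebras [19, Chapter I]:

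- An algebra defined by equally many equations and unknowns, with the Jacobian determinant inverted, is étale.
- An étale algebra over a regular Noetherian ring is regular, and hence is a finite product of domains.
- An étale map induces an isomorphism of completed local rings at a point where the residue field does not change.

**Lemma 3.4** *If $v$ lies above $p\in\mathcal P(x)$ and $R_v=1$, then $|\gamma|_v\le p^{-e}$.*

**Proof.** Let $\mathcal O$ be the valuation ring of $\mathbb K_v$. By Lemma 3.2, all $\eta_j$ belong to $\mathcal O[[t]]$. All $\delta_j$ are units of $\mathcal O$. Choose a nonempty $I$ such that $p$ divides $\sum_{i\in I}x_i$, and let $x'$ be obtained from $x$ by multiplying the components in $I$ by $\omega$. Then

$$\varphi(x')=(a^0,b^0+t_1),\qquad t_1=(\omega-1)\sum_{i\in I}x_i,\qquad0<|t_1|_v\le1/p.$$

The series $\eta_j$ converge at $t_1$, and $\eta_j(t_1)$ has the same residue as $y_j^0$.

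Put $\Delta(z,y)=\prod_j\partial Q_j/\partial y_j$. With indeterminates $X=(X_1,\dots,X_r)$, define

$$\mathcal A=\mathcal O\big[X,\,y,\,\Delta(\varphi(X),y)^{-1}\big]\big/\big(Q_1(\varphi(X),y),\dots,Q_s(\varphi(X),y)\big).$$

This algebra is étale over $\mathcal O[X]$, so it is a finite product of domains. It has the two $\mathcal O$-valued points

$$\xi=(x,y^0),\qquad\xi'=(x',\eta(t_1)).$$

*Step 1: $\xi$ and $\xi'$ lie on the same connected component of $\operatorname{Spec}\mathcal A$.*

Since $\operatorname{Spec}\mathcal O$ is connected, it suffices to join the reductions of the two points by an irreducible curve. Let $\kappa$ be an algebraic closure of the residue field, and let a bar denote reduction.

Let $X(\lambda)$ be $\bar x$ with the components in $I$ multiplied by $\lambda$. Let $\psi(\mu)$ be $\bar z^0$ with the components $a_i$, $i\in I$, multiplied by $\mu$. Because $\sum_{i\in I}\bar x_i=0$, we have

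$$\varphi(X(\lambda))=\psi(\lambda^\ell). \tag{6}$$

The conditions $Q_j(\psi(\mu),y)=0$ for all $j$, and $\Delta(\psi(\mu),y)\ne0$, define an affine curve that is étale over the $\mu$-line. Let $\Gamma$ be its irreducible component through $(1,\bar y^0)$. The function field $\kappa(\Gamma)$ arises from $\kappa(\mu)$ by adjoining $y_1,\dots,y_s$ in turn. Each $y_j$ satisfies a polynomial of degree less than $\ell$, and this polynomial is nonzero since $\Delta\ne0$. Therefore $[\kappa(\Gamma):\kappa(\mu)]$ is not divisible by $\ell$.

The polynomial $\lambda^\ell-\mu$ is irreducible over $\kappa(\mu)$. As the two degrees are coprime, it remains irreducible over $\kappa(\Gamma)$. Consequently $\kappa[\Gamma][\lambda]/(\lambda^\ell-\mu)$ is a domain, and it defines an irreducible curve. By (6), the map $(\lambda,\mu,y)\mapsto(X(\lambda),y)$ sends this curve into $\operatorname{Spec}\mathcal A$. The points $(1,1,\bar y^0)$ and $(\bar\omega,1,\bar y^0)$ are sent to the reductions of $\xi$ and $\xi'$.

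Thus both points factor through the same domain $\mathcal A_0$ in the product decomposition of $\mathcal A$.

*Step 2: $\eta_s$ has a zero of order at least $e$ at $t_1$.*

Implicit differentiation extends $\partial/\partial b$ to a derivation $\partial$ of the ring $\mathbb Z[z,y,\Delta^{-1}]/(Q_1,\dots,Q_s)$. Put $P_k=\partial^ky_s$. Substituting the germs into $P_k$ gives the $k$th derivative of the germ $y_s$ in $b$. Substituting $(a^0,b^0+t,\eta(t))$ gives $\eta_s^{(k)}(t)$.

Let $k<e$. By (4), the function $P_k(\varphi(X),y(\varphi(X)))$ vanishes identically for $X$ near $x$. The Taylor series of the functions $y_j(\varphi(X))$ at $x$ form the unique formal solution of the defining equations of $\mathcal A$ through $\xi$. They have coefficients in $\mathbb K$, and so they define a homomorphism

$$\mathcal A_0\to\mathbb K_v[[X-x]]$$

that sends the image of $P_k$ to zero. By étaleness, this is the map of $\mathcal A_0$ into its completed local ring at the prime ideal $\ker\xi$. It is injective by Krull's intersection theorem, since $\mathcal A_0$ is a Noetherian domain. So $P_k$ is zero in $\mathcal A_0$. Evaluating at $\xi'$ gives $\eta_s^{(k)}(t_1)=0$.

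*Step 3: conclusion.*

A series in $\mathcal O[[t]]$ that vanishes at $t_1$ is divisible by $t-t_1$ in $\mathcal O[[t]]$. Since $t_1\ne0$ and $\mathcal O$ has characteristic zero, Step 2 gives

$$\eta_s(t)=t^e(t-t_1)^ef(t),\qquad f\in\mathcal O[[t]].$$

Hence $|\gamma|_v=|t_1|_v^e\,|f(0)|_v\le p^{-e}$. ∎

The next lemma shows that $\mathcal P(x)$ is usually large.

**Lemma 3.5** *Let $r\ge12$ and $M\ge r2^r$. If $x$ is uniform in $\{1,\dots,M\}^r$, then with probability at least $14/15$,*

$$\sum_{p\in\mathcal P(x)}\log p\ge2^{r-8}.$$

**Proof.** Fix a prime $p\le P=2^{r-6}$, and suppose first that $x$ is uniform modulo $p$. Two distinct nonzero 0-1 vectors are linearly independent over $\mathbb F_p$. So the nonempty subset sums are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of them is zero is at most $p/(2^r-1)\le1/63$.

The actual distribution of $x$ modulo $p$ is within total variation distance $rp/M\le1/64$ of the uniform one. Thus $p\notin\mathcal P(x)$ has probability less than $1/30$. By Markov's inequality, with probability at least $14/15$ the primes in $\mathcal P(x)$ contribute at least half of $\sum_{p\le P}\log p$. This sum is at least $P/2$ for $P\ge64$ [22]. ∎

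### 3.5 Size of the numbers

We now add up the estimates over all places. The multiplicity $e$, which may be exponentially large, cancels.

**Theorem 3.1** *Let $\ell\ge3$ be a prime, $T>r\ge12$ and $M\ge100\,\ell(3\ell)^T$. Consider a tree of depth at most $T$ with operations of order less than $\ell$. For at least nine tenths of the vectors $x\in\{1,\dots,M\}^r$ the following holds: if the computation at $\varphi(x)$ is unstable, then one of its inputs or results has height at least*

$$\frac{2^{r-12}}{\ell^2T^3}.$$

**Proof.** By the Schwartz–Zippel lemma [23], the polynomial $\Psi$ of Lemma 3.1 vanishes on at most one hundredth of the vectors. So at least nine tenths of them satisfy both $\Psi(x)\ne0$ and the inequality of Lemma 3.5. Take such an $x$ with an unstable computation. Then (4) holds.

For a place $v$ above $p\in\mathcal P(x)$ we have

$$\log|\gamma|_v\le e\big((s+2)\log B_v-\log p\big).$$

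If $R_v=1$, this is Lemma 3.4. If $R_v>1$, it follows from (5) and Lemma 3.3. At all other places we use (5). The product formula (3) now gives

$$2^{r-8}\le\sum_{p\in\mathcal P(x)}\log p\le(T+2)\sum_vm_v\log B_v. \tag{7}$$

Let $h$ be the largest height of the numbers $z_i^0$ and $y_j^0$. There are at most $2T$ of them, and $h\ge\log b^0>1$. Each $\delta_j$ is an integer polynomial in these numbers, of degree less than $\ell$, whose coefficients have absolute sum at most $\ell2^\ell$. Therefore

$$h(1/\delta_j)=h(\delta_j)\le\log(\ell2^\ell)+2\ell Th\le3\ell Th.$$

It follows that

$$\sum_vm_v\log R_v\le2Th+3\ell T^2h\le4\ell T^2h,$$

and so

$$\sum_vm_v\log B_v\le\ell\log4+4\ell^2T^2h\le5\ell^2T^2h.$$

By (7), $2^{r-8}\le10\,\ell^2T^3h$. ∎

## 4 Second-order cone and semidefinite systems

Theorem 3.1 requires $\ell$ to exceed the order of every operation. We can arrange this because the inequality $x^\ell\le a$ has a conic description of dimension $O(\log\ell)$. The construction is standard; see Ben-Tal and Nemirovski [3].

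Let $q=\lceil\log_2\ell\rceil$. Put $d_0=\ell$, and for $k=1,\dots,q$ put

$$d_k=\lceil d_{k-1}/2\rceil,\qquad\beta_k=2d_k-d_{k-1}\in\{0,1\}.$$

Then $d_q=1$. Introduce variables $u_{ik}$ for $1\le i\le r$ and $1\le k\le q$, and let $u_{i0}$ stand for the input number $a_i$. Consider the system

$$\begin{pmatrix}u_{i,k-1}&u_{ik}\\u_{ik}&1-\beta_k+\beta_ku_{iq}\end{pmatrix}\succeq0\quad\text{for all }i,k,\qquad\sum_iu_{iq}\ge b. \tag{8}$$

It has the form (1) with $N=3rq+1$. The matrices $A_1,\dots,A_n$ have entries 0 and 1, and $(a,b)$ occurs only in $A_0$.

**Lemma 4.1** *Let $x\in\{1,\dots,M\}^r$ and $(a,b)=\varphi(x)$. Then (8) has an integer solution with components in $[0,M^\ell]$. If $b$ is increased by any positive amount, (8) has no real solution.*

**Proof.** The values $u_{ik}=x_i^{d_k}$ satisfy the system. Conversely, suppose the matrix inequalities hold and $u_{iq}>0$. They give $u_{i,k-1}\ge u_{ik}^2/u_{iq}^{\beta_k}$. Downward induction on $k$ yields $u_{ik}\ge u_{iq}^{d_k}$, and hence $a_i\ge u_{iq}^\ell$. So $u_{iq}\le x_i$ for every $i$. ∎

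**Theorem 4.1** *Let $c$ be a positive integer. Suppose an algorithm in the model of Section 3.1 performs the weak task for all rational systems (1) with blocks of size at most two. Suppose its operations have order at most $N^c$ and its numbers have height at most $L^c$. Then there are a constant $c'$ and inputs with arbitrarily large $L$ and $N\le(\log_2L)^3$ on which it performs at least*

$$\frac{L}{(\log_2L)^{c'}}$$

*operations. These inputs are integer, and their matrices $A_1,\dots,A_n$ have entries 0 and 1.*

*The same bound holds for the longest run of a randomized algorithm with error probability at most $1/3$, if the bounds on order and height hold in every run.*

**Proof.** Let $k$ be a large integer. Choose a prime $\ell$ with $k^{3c}<\ell\le2k^{3c}$, and put

$$r=k^2,\qquad M=2^{2^k},\qquad\rho=M^\ell,\qquad T=\left\lfloor\frac{2^k}{2\log_2(3\ell)}\right\rfloor.$$

For large $k$ these numbers satisfy the hypotheses of Theorem 3.1. The system (8) has dimension $N=O(k^2\log k)\le k^3$, so all operations have order less than $\ell$.

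Consider the inputs consisting of $\rho$ and the system (8) with $(a,b)=\varphi(x)$, where $x\in\{1,\dots,M\}^r$. Their sizes satisfy

$$2^k\le L\le k^{O(1)}2^k.$$

Assume the algorithm performs at most $T/2$ operations on each of them. The remaining input numbers, including $\rho$, can be produced from $(a,b)$ in $O(k)$ arithmetic operations. By cutting off longer computations, we obtain a tree of depth at most $T$ on the input $(a,b)$ that contains the complete computation at every $\varphi(x)$.

By Lemma 4.1, the answer at $\varphi(x)$ must be (i). After any positive rational increase of $b$, it must be (ii). So all these computations are unstable. Theorem 3.1 gives a number of height at least

$$2^{k^2-3k-12}/\ell^2.$$

For large $k$ this exceeds $L^c=2^{O(k)}$, a contradiction. Hence some input requires more than $T/2\ge L/k^{O(1)}$ operations, and $k\le\log_2L$.

Now let the algorithm be randomized, with coin tosses counted as operations. Under the same assumption it gives a distribution on finitely many trees. For each $x$, choose a rational increase of $b$ so small that it changes the path of no tree that is stable at $\varphi(x)$. With probability at least $1/3$, the algorithm is correct on both inputs when run with the same coins. In that case the computation at $\varphi(x)$ is unstable. By averaging, some tree is unstable for at least one third of the vectors $x$. Since $1/3>1/10$, Theorem 3.1 gives the same contradiction. ∎

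On inputs with $N\le(\log_2L)^3$, Algorithm 2.1 performs $L(\log L)^{O(1)}$ operations. Thus Theorem 4.1 is tight for the weak task up to logarithmic factors.

**Corollary 4.1** *In the model of Section 3.1, with operations of order $N^{O(1)}$ and numbers of height $L^{O(1)}$, neither second-order cone feasibility nor semidefinite feasibility can be decided for all rational data in $N^{O(1)}L^{1-\varepsilon}$ operations, for any $\varepsilon>0$. In particular, neither problem has a strongly polynomial algorithm in this model, even with exact square roots and spectral decompositions.*

**Proof.** An algorithm deciding feasibility performs the weak task by ignoring $\rho$. A block with diagonal entries $\alpha,\beta$ and off-diagonal entry $\tau$ is positive semidefinite if and only if $\|(\alpha-\beta,2\tau)\|\le\alpha+\beta$. So Theorem 4.1 applies to both problems. ∎

**Remark.** Tardos [25] showed that linear systems with a 0-1 coefficient matrix are solvable in strongly polynomial time for arbitrary right-hand sides. The systems (8) show that this statement already fails for second-order cones in our model.

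## 5 Remarks on the model

### 5.1 Access to the data

In the proof of Theorem 4.1, time and size are measured only on integer inputs. The algorithm must, however, also be correct on nearby rational inputs, whose denominators may be large. So the proof does not cover algorithms that are promised integer data or are given a bound on the denominators. Nor does it cover the variant of strong polynomiality in which numerators and denominators are separate input numbers. See [12] and Dadush, Koh, Natura, Olver and Végh [8] for a discussion of the variants.

Rounding by binary search, as used in [6], is covered, at the cost of its comparisons. A unit-cost floor function is not.

### 5.2 Order of the operations and size of the numbers

Our proof needs the bound on the order, because $\ell$th roots decide (8) at once. We make no claim about unit-cost roots of unrestricted degree, or about exponentials and logarithms.

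We also make no claim about algorithms whose numbers may grow without restriction. For integer data, Tiwari [26] compares sums of square roots in polynomially many arithmetic operations by letting the numbers become exponentially long. Finally, our results leave open whether the feasibility of (1) can be decided in polynomial time on a Turing machine.
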